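# Rank-based inference and minimax bounds for one-inflated continuous-time capture–recapture data without covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

An excess of individuals captured exactly once is often attributed to permanent trap avoidance after the first capture. Existing one-inflation methods, including those that allow missing covariates, reduce each capture history to its number of captures. We ask what this reduction loses. We consider a closed population with proportional Poisson capture intensities, an unknown baseline and an unrestricted distribution of individual rates, and we condition on the number $n$ of captured individuals.

In this model, no test of avoidance based on the counts has power above its level, whereas the capture times identify all parameters if recaptures occur. We construct a rank test that is valid in finite samples and, when the mean rate is finite, locally asymptotically most powerful against constant avoidance. Under the same moment condition, the one-inflation parameter is estimable at rate $n^{-1/2}$ if the avoidance probability is constant. If avoidance depends arbitrarily on unrecorded covariates, the optimal rate is $n^{-1/2}\log n$, and an explicit estimator attains the exact local minimax constant.

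Finally, suppose that all rates are at least $\lambda_0>0$ and that the recaptured fraction is bounded away from zero. The minimax error for the odds of being missed, which determine the abundance, is then $\exp[-\{2+o(1)\}(\lambda_0\log n)^{1/2}]$ under constant or no avoidance. Under arbitrary avoidance, the same formula holds with $\lambda_0/\pi$ in place of $\lambda_0$.

## 1 Introduction

Capture–recapture data often contain more singletons, that is, individuals captured exactly once, than a fitted count model predicts. Godwin and Böhning [1] explained this one-inflation by individuals who learn from their first capture and are never caught again. Later work added Poisson mixtures [2], modified lower bounds for the abundance [3], and empirical likelihood inference with covariates [4].

Liu, Liu, Li and Zhang [5] treated one-inflation together with covariates that are missing at random. They obtained a score-like test and a two-step abundance estimator from three assumptions: a count regression model, a logistic non-missingness model, and a constant inflation parameter. For continuous-time experiments they work with counts, noting that the Poisson and Andersen–Gill models give the same abundance estimator [6]. They then add one-inflation, with the behavioural interpretation of [1].

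The equivalence in [6] concerns models without a behavioural response. This raises a question: once one-inflation is present, can the capture times still be discarded? If they cannot, how far can they replace covariates that are missing? An avoider is seen at the earliest of its potential capture times, so avoidance makes singletons appear early. Heterogeneity in capture rates also creates excess singletons, but does not shift their times.

Capture times have been used in models with a multiplicative behavioural effect [7], also in combination with a parametric frailty [8]. We know of no corresponding results for one-inflation, or for an avoidance probability that is an arbitrary function of an unobserved rate.

In this article, the distribution of the rates and the baseline are both unrestricted. Our procedures use no covariates, so they remain valid however the covariates are missing. We first show that the counts cannot detect avoidance, whereas the times identify the model. Assuming a finite mean rate, we then give a locally optimal rank test and the exact local minimax risk for the one-inflation parameter. Assuming lower bounds on the rates and on the recaptured fraction, we determine the leading exponent of the minimax risk for the odds of being missed. At the level of this exponent, constant avoidance costs nothing, and arbitrary avoidance costs a factor $\pi$ in capture effort. All optimality statements refer to procedures based on the capture histories.

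Several ingredients come from earlier work. Estimating a baseline by conditioning on the counts follows [9], and using the last first-captures to measure the rate of new discoveries is familiar from removal estimators [10]. The closest mathematical antecedent is the deterministic extrapolation theory of Brown and Grabovsky [11]. For completely monotone functions known on $[0,1]$ to precision $\varepsilon$, they found the error exponent $(2/\pi)\arcsin(1/x)$ at $x>1$. For an associated Hardy-space problem they found the endpoint error $(\sqrt2/\pi)\varepsilon|\log\varepsilon|$. The number $\pi$ in our results has the same origin. We also use Fourier truncation for analytic densities, as in [12], and three-lines bounds for statistical moduli of continuity, as in [13].

Section 2 presents the model and the results. Section 3 compares the rank test with the count-based score test, and Section 4 discusses the limitations. The proofs are collected in the supplementary information at the end.

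## 2 Semiparametric inference from capture times

### 2.1 Model and data

A closed population of $N$ independent and identically distributed individuals is observed over $[0,1]$. Each has a rate $\Lambda>0$ and an indicator $B\in\{0,1\}$, with an arbitrary joint distribution. Given $(\Lambda,B)$, its potential captures form a Poisson process with mean function $\Lambda A(t)$. The baseline $A$ is an unknown continuous distribution function on $[0,1]$.

If $B=1$, all potential captures take place. If $B=0$, the individual is an *avoider*, and only the first takes place. Let $D^*$ and $D$ be the numbers of potential and actual captures. When $\Lambda=\exp(\boldsymbol\beta^{\rm T}\mathbf Z)$ and $B$ is independent of the covariate $\mathbf Z$, the count $D$ follows the one-inflated Poisson regression of [5]. We also allow $B$ to depend on $\mathbf Z$, including its missing components.

We observe the capture times of the $n$ individuals with $D\ge1$, and we condition on $n$ throughout. Define
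$$
G_b(d\lambda)=\frac{P(\Lambda\in d\lambda,\ B=b)}{P(D\ge1)},\qquad G=(G_0,G_1),\qquad G_+=G_0+G_1 .
$$
The parameter set $\mathcal G$ consists of all pairs of finite measures on $(0,\infty)$ with $\int(1-e^{-\lambda})\,dG_+=1$ and $G_1\ne0$. Write $\|G\|=\int(1+\lambda)\,d(|G_0|+|G_1|)$, and use the same norm for signed measures. Thus $\|G\|<\infty$ means that the mean rate is finite.

Let $p_k=P(D=k\mid D\ge1)$, and put
$$
q_k=\int \frac{e^{-\lambda}\lambda^k}{k!}\,dG_+\quad(k\ge0),\qquad \mu=\sum_{k\ge2}kp_k .
$$
There are two targets. The first is the one-inflation parameter
$$
\omega=\omega(G)=P(B=1\mid D^*\ge2)=\frac{1-p_1}{1-q_1}.
$$
We say that avoidance is *constant* if $G_1=\omega G_+$; then $\omega$ is the parameter of [5]. The second target is $q_0$, the odds of being missed. It determines the abundance through $n(1+q_0)/N=1+O_p(N^{-1/2})$.

Let $n_k$ be the number of individuals captured $k$ times, and let $T_1,\dots,T_{n_1}$ be the singleton times. The other individuals supply $M=\sum_{k\ge2}kn_k$ times $T'_1,\dots,T'_M$, listed in random order within each individual. Denote the empirical distribution function of the $T'_j$ by $\widehat A$. Estimators may be defined arbitrarily when a denominator vanishes.

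**Lemma 1.** *Given the counts, the variables $U_i=A(T_i)$ and $V_j=A(T'_j)$ are independent. Each $V_j$ is uniform on $[0,1]$, and each $U_i$ has density $s/p_1$, where*
$$
s(u)=\int\lambda e^{-\lambda}\,dG_1+\int\lambda e^{-\lambda u}\,dG_0 . \tag{1}
$$
*In particular, $s(1)=q_1$. The function $s$ is constant if $G_0=0$, and is strictly decreasing otherwise.*

### 2.2 Identification

The following theorem describes what is lost by keeping only the counts.

**Theorem 1.** *Let $G\in\mathcal G$.*

*(a) The distribution of a capture history determines $A$ and $G$, and hence $\omega$ and $q_0$.*

*(b) If $G_0\neq0$, the values of $q_0$ compatible with the distribution of the count fill the interval $(\int e^{-\lambda}dG_1,\infty)$.*

*(c) For every $n$, a count-based test that has level $a$ over the whole null hypothesis $H_0:G_0=0$ has power at most $a$ at $G$.*

Part (c) applies even when avoidance is constant. The power of existing count-based tests therefore comes from their covariates or from their assumptions on the rates.

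### 2.3 A rank test for one-inflation

Let $m=n_1+M$, and let $R_i$ be the rank of $T_i$ among all $m$ capture times. We propose the statistic
$$
W=\sum_{i=1}^{n_1}\widehat r\Big(\frac{R_i}{m+1}\Big),\qquad 
\widehat r(u)=\sum_{k\ge2}\frac{n_k}{n}\,k(1-u)^{k-1}.
$$
Its $p$-value is the proportion of subsets of $\{1,\dots,m\}$ of size $n_1$ whose score sum is at least $W$. We reject $H_0$ when this proportion is at most $a\in(0,1)$.

Let $\Phi$ be the standard normal distribution function, let $z_{1-a}=\Phi^{-1}(1-a)$, and let $V$ be uniform on $[0,1]$.

**Theorem 2.** *(a) For every $n$, the test has level $a$ under every $A$ and every $G$ with $G_0=0$.*

*(b) Its power tends to one at every $G\in\mathcal G$ with $G_0\ne0$ and $\|G\|<\infty$.*

*(c) Fix $A$ and a measure $G_+$ with $\|G_+\|<\infty$. Under constant avoidance with $\omega=1-hn^{-1/2}$, $h>0$, the power tends to $\Phi(hI^{1/2}-z_{1-a})$, where*
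$$
I=\frac{\mu\,{\rm var}\{r(V)\}}{q_1(q_1+\mu)},\qquad r(u)=\sum_{k\ge2}kq_k(1-u)^{k-1},\qquad \mu=\sum_{k\ge2}kq_k .
$$
*No sequence of tests based on the histories that has level $a$ over the whole of $H_0$ has a larger upper limit of power.*

Thus the observed frequencies select the optimal rank scores for the unknown heterogeneity, without affecting finite-sample validity.

### 2.4 Estimating $\omega$ under constant avoidance

Put $\theta=1/\omega-1$ and $c_k=1/2-1/(k+1)$. Under constant avoidance, (1) becomes
$$
s(u)=q_1+\theta\sum_{k\ge2}kp_k(1-u)^{k-1}.
$$
It follows that
$$
\int_0^1(1/2-u)s(u)\,du=\theta\sum_{k\ge2}c_kp_k. \tag{2}
$$
This suggests the Wilcoxon-type estimators
$$
\widetilde\theta=\frac{\sum_{i=1}^{n_1}\{1/2-\widehat A(T_i)\}}{\sum_{k\ge2}c_kn_k},\qquad \widetilde\omega=\frac1{1+\widetilde\theta}.
$$

**Theorem 3.** *Suppose that $G\in\mathcal G$ has constant avoidance and $\|G\|<\infty$. Then $n^{1/2}(\widetilde\omega-\omega)$ is asymptotically normal with mean zero and variance*
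$$
\frac{\omega^4}{(\sum_k c_kp_k)^2}\left[\int_0^1(1/2-u)^2s(u)\,du+\theta^2\sum_kc_k^2p_k+\frac1\mu\,{\rm var}\Big\{\int_V^1s(u)\,du\Big\}\right].
$$

### 2.5 An extension to covariate-dependent avoidance

If avoidance depends on a covariate that also affects the rate, (2) need not hold. The identity $q_1=s(1)$ remains true, so we must estimate a density at the end of the study, on an unknown time scale.

Let $J_\nu$ denote the Bessel function of the first kind. Define
$$
w(u)=\frac{\tau u^3J_1(\tau\,{\rm arcsech}\,u)}{(1-u^2)^{1/2}},\qquad \tau=\frac{\log n+(\log n)^{1/2}}{\pi}, \tag{3}
$$
with $w(0)=0$ and $w(1)=\tau^2/2$. Our estimators are
$$
\widehat q_1=\frac1n\sum_{i=1}^{n_1}w\{\widehat A(T_i)\},\qquad \widehat\omega=\frac{1-n_1/n}{1-\widehat q_1}.
$$

**Theorem 4.** *Let $G\in\mathcal G$ satisfy $\|G\|<\infty$, and put*
$$
\sigma^2=\frac{\omega^2q_1(1+q_1/\mu)}{2\pi^2(1-q_1)^2}.
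$$

*(a) Under any sequence $G^n\in\mathcal G$ with $\|G^n-G\|\to0$, and any sequence of baselines,*
$$
\frac{n^{1/2}}{\log n}\{\widehat\omega-\omega(G^n)\}\ \to\ N(0,\sigma^2)\quad\text{in distribution}.
$$

*(b) Let $\ell\ge0$ be continuous, even, and nondecreasing on $[0,\infty)$. For every $\varepsilon>0$ and every sequence of estimators $\check\omega$ based on the histories,*
$$
\liminf_{n\to\infty}\ \sup_{G'\in\mathcal G,\ \|G'-G\|\le\varepsilon}\ \sup_A\ E\,\ell\Big[\frac{n^{1/2}}{\log n}\{\check\omega-\omega(G')\}\Big]\ \ge\ \int\ell(\sigma x)\,d\Phi(x).
$$

By (a), $\widehat\omega$ attains this bound as $\varepsilon\downarrow0$ for every bounded $\ell$. Substituting $\widehat\omega$, $\widehat q_1$ and $M/n$ into $\sigma^2$ gives an asymptotically valid Wald interval. The lower bound holds even at a $G$ with constant avoidance. The factor $\log n$ is therefore the price of not assuming constancy.

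### 2.6 Abundance estimation

Individuals with very small rates prevent informative upper confidence limits, even without avoidance [14]. We therefore fix $\lambda_0>0$ and $\nu_0\in(0,1)$. Let $\mathcal C$ consist of the $G\in\mathcal G$ for which $G_+$ is supported on $[\lambda_0,\infty)$ and $1-p_1\ge\nu_0$. Let $\mathcal C_{\rm const}$ and $\mathcal C_{\rm none}$ be its subclasses with constant avoidance and with no avoidance.

For a class $\mathcal D$, define
$$
\mathcal R_n(\mathcal D)=\inf_{\check q_0}\ \sup_{G\in\mathcal D}\ \sup_A\ E|\check q_0-q_0|,
$$
where the infimum is over estimators based on the histories.

**Theorem 5.** *For fixed $\lambda_0$ and $\nu_0$, as $n\to\infty$:*

*(a) both $\mathcal R_n(\mathcal C_{\rm none})$ and $\mathcal R_n(\mathcal C_{\rm const})$ are of the form*
$$
\exp\big[-\{2+o(1)\}(\lambda_0\log n)^{1/2}\big];
$$

*(b) under arbitrary avoidance,*
$$
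\mathcal R_n(\mathcal C)=\exp\big[-\{2+o(1)\}(\pi^{-1}\lambda_0\log n)^{1/2}\big].
$$

*The same formulas hold if the baseline is known to be $A(t)=t$.*

Multiplying the capture effort by $\pi$ multiplies $\lambda_0$ by $\pi$ and changes $n$ only by a bounded factor. To leading order in the exponent, this exactly offsets arbitrary avoidance. From the counts alone, no estimator is uniformly consistent over $\mathcal C$, because the counts carry no information on the rates of avoiders.

The case without avoidance is a mixture version of the support-size problem of Wu and Yang [15], who established the order of the exponent in a multinomial model. Expressed in terms of absolute error, their Theorem 2 places the leading constant between $1.579$ and $\sqrt2e$. In the present model, part (a) shows that it equals $2$.

## 3 Numerical comparison

We compare the rank test with the count-based score test in a setting where the assumptions of the latter hold: all individuals have the same unknown rate $\lambda$. With no covariates or missing data, the score-like test of [5] reduces to this score test.

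Here $q_1=\lambda/(e^\lambda-1)$. Under $H_0$, the count of a captured individual has mean $\lambda+q_1$ and variance $(\lambda+q_1)(1-q_1)$. The score for $1-\omega$ is $1(D=1)/q_1-1$. Removing its projection on the count gives the efficient information
$$
I_{\rm count}=\frac1{q_1}-1-\frac{(\lambda+q_1-1)^2}{(\lambda+q_1)(1-q_1)}.
$$
Theorem 2 gives $I=(\lambda/2+q_1-1)(1-e^{-\lambda})/q_1$.

**Table 1.** Information per captured individual and Pitman efficiency of the rank test, evaluated from the formulas above.

| $\lambda$ | 0.5 | 1 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| $I$ | 0.0106 | 0.0890 | 0.865 | 3.97 | 44.9 |
| $I_{\rm count}$ | 0.0458 | 0.206 | 1.11 | 3.61 | 25.1 |
| $I/I_{\rm count}$ | 0.23 | 0.43 | 0.78 | 1.10 | 1.79 |

The rank test loses considerable power when recaptures are rare. At $\lambda=3$ and $\lambda=5$ it is the more powerful test, although it does not assume homogeneity.

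## 4 Conclusion and discussion

When one-inflation is behavioural, the number of captures is no longer an adequate summary of a capture history. The order of the capture times allows avoidance to be tested and estimated without a model for the rates or for missing covariates. When the regression and non-missingness models of [5] are correct, their root-$N$ abundance estimator converges much faster than the rates in Theorem 5. The rank test and $\widetilde\omega$ then provide checks that do not depend on those two models.

Our results require a closed population, a common baseline and permanent avoidance. Deaths or departures can also make singletons appear early. Spurious singletons whose times follow $A$ are not detected by the rank test.

We have not shown that $\widetilde\omega$ is efficient, and the estimators used to prove Theorem 5 require $\lambda_0$ and $\nu_0$ to be known. The limits in Theorems 4 and 5 involve logarithmic scales and may be approached slowly. Their finite-sample accuracy has not been studied here.

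## Supplementary information

### S1 Preliminaries

The letter $C$ denotes constants that do not depend on $n$ or $\tau$. Integrals of functions of $u$ or $t$ are over $[0,1]$ unless stated otherwise.

Suppose that the data are generated under $G^n$, where $\|G^n-G\|\to0$ and $\|G\|<\infty$. Then $\sum_{k\ge2}k|p_k(G^n)-p_k|\to0$ and $E|n_k/n-p_k(G^n)|\le\min\{2p_k(G^n),n^{-1/2}\}$. Dominated convergence gives
$$
\sum_{k\ge2}k|n_k/n-p_k|\to0,\qquad n_1/n\to p_1,\qquad M/n\to\mu \tag{4}
$$
in probability. By the subsequence principle, we may argue conditionally on counts that satisfy (4).

**Lemma 2.** *Let $X_1,\dots,X_l$ be independent with density $f_n$, where $l/n\to l_0>0$, and let $\epsilon=hn^{-1/2}$ with $h\neq0$ fixed. Suppose that a density $f_n^*$ satisfies $f_n^*/f_n=1+\epsilon g_n+O(n^{-1}\log^Cn)$ uniformly, where $\sup|g_n|=O(\log^Cn)$ and $\int g_n^2f_n\to J$. Then the log-likelihood ratio of $f_n^*$ to $f_n$ is*
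$$
hn^{-1/2}\sum_i\{g_n(X_i)-Eg_n(X_i)\}-h^2l_0J/2+o_p(1),
$$
*and its first term converges to $N(0,h^2l_0J)$.*

*Proof.* The variables $Y_i=f_n^*(X_i)/f_n(X_i)-1$ have mean zero, so $Eg_n(X_i)\to0$. The difference between $\sum Y_i$ and the displayed centred sum has variance $o(1)$. Moreover, $\sum Y_i^2\to h^2l_0J$ in probability and $\sum|Y_i|^3\to0$. Expand $\log(1+Y_i)$ and apply Lindeberg's theorem. ∎

**Lemma 3.** *Assume (4). Let $w\in C^2[0,1]$, possibly depending on $n$. Put $L=\sup(|w'|+|w''|)$ and $\psi(v)=\int_v^1w's$, where $s$ and $p_1$ refer to the sampling distribution. Then*
$$
\sum_iw\{\widehat A(T_i)\}=\sum_iw(U_i)+\frac{n_1}{p_1M}\sum_j\{\psi(V_j)-E\psi(V)\}+O_p(L).
$$

*Proof.* Let $\widehat F$ be the empirical distribution function of the $V_j$, and put $e(u)=\widehat F(u)-u$. Almost surely $\widehat A(T_i)=\widehat F(U_i)$, and $n\sup e^2=O_p(1)$. By Taylor's theorem, the left side is $\sum w(U_i)+\sum w'(U_i)e(U_i)+O_p(L)$.

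Given the counts and the $V_j$, the second sum has variance at most $n_1L^2\sup e^2$. Its mean is $(n_1/p_1)\int w'es$, which is the stated term. ∎

**Lemma 4.** *Fix $\eta\in(0,1)$ and $\lambda_0\ge0$. Let $f$ be analytic on ${\rm Re}\,z>-\eta$ and real on the real axis, with $|f(z)|\le L(1+|z|)^{-3}$. There is a signed measure $\Delta$ on $(\lambda_0,\infty)$ with $\|\Delta\|\le CL$ and*
$$
e^{-\lambda_0z}f(z)=\int\lambda e^{-\lambda z}\,d\Delta,\qquad {\rm Re}\,z\ge0 .
$$

*Proof.* The real function $d(x)=(2\pi i)^{-1}\int_{{\rm Re}\,z=\gamma}e^{xz}f(z)\,dz$ does not depend on $\gamma>-\eta$. Letting $\gamma\to\infty$ gives $d(x)=0$ for $x\le0$. Taking $\gamma=-\eta/2$ gives $|d(x)|\le CLe^{-\eta x/2}$. Taking $\gamma=0$ gives $|d'|\le CL$, so $|d(x)|\le CLx$ for $x\ge0$.

By Fourier inversion, $f(z)=\int_0^\infty e^{-xz}d(x)\,dx$. Let $\Delta$ have density $d(\lambda-\lambda_0)/\lambda$. ∎

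We also use the map $\rho\mapsto{\rm sech}\,\rho$. It sends the strip $|{\rm Im}\,\rho|<\pi/2$ onto the open right half-plane and identifies only $\rho$ with $-\rho$. An even analytic function on the strip is therefore an analytic function of ${\rm sech}\,\rho$. For $\rho=x+ib$ in the strip, the formula $\cosh\rho=\cosh x\cos b+i\sinh x\sin b$ gives
$$
|{\rm sech}\,\rho|\le\frac1{\cosh x\cos b},\qquad {\rm Re}\,{\rm sech}\,\rho\ge\frac{\cos b}{\cosh x}. \tag{5}
$$

### S2 Proofs of Lemma 1 and Theorem 1

On the time scale $u=A(t)$, the potential captures have constant rate $\Lambda$. Given their number, they are independent and uniform. A non-avoider is a singleton at $u$ with sub-density $\Lambda e^{-\Lambda}$, and an avoider with sub-density $\Lambda e^{-\Lambda u}$. Every recaptured individual is a non-avoider. This proves Lemma 1.

*Part (a).* The times of recaptured individuals determine $A$, and the singleton times then determine $s$. Now
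$$
-s'(u)=\int\lambda^2e^{-\lambda u}\,dG_0,\qquad \sum_{k\ge2}k(k-1)p_k(1-u)^{k-2}=\int\lambda^2e^{-\lambda u}\,dG_1
$$
for $0<u<1$. Analytic continuation and uniqueness of Laplace transforms determine $G_0$ and $G_1$.

*Part (b).* The count distribution determines $G_1$, and it depends on $G$ only through $G_1$. The only restriction on $G_0$ is therefore the value of $\gamma=\int(1-e^{-\lambda})\,dG_0>0$. We always have $\int e^{-\lambda}dG_0>0$. A point mass at $\lambda$ gives the value $\gamma/(e^\lambda-1)$, which ranges over $(0,\infty)$.

*Part (c).* Replace the avoiders by non-avoiders with rate $\lambda$ and mass $\gamma/(1-e^{-\lambda})$. This gives a null distribution. As $\lambda\downarrow0$, its count distribution converges in total variation to that of $G$. Hence we have the following fact, which implies (c).

> **(F)** For every $n$ and every baseline $A'$, the distribution with counts generated under $G$ and all times independent from $A'$ is a total variation limit of null distributions. ∎

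### S3 Proof of Theorem 2

We may take $A(t)=t$. Let $E^*$ denote the permutation mean.

*Part (a).* Under $H_0$, Lemma 1 shows that the singleton ranks form a uniformly distributed subset, given the counts. The scores depend only on the counts.

*Part (b).* By (4), $\widehat r$ converges uniformly to the bounded, strictly decreasing function $r^*(u)=\sum_{k\ge2}kp_k(1-u)^{k-1}$. Let $F$ be the distribution function with density $(s+\mu)/(p_1+\mu)$. The Glivenko–Cantelli theorem gives
$$
\frac{W-E^*W}{n}\to\frac{p_1\mu}{p_1+\mu}\int r^*\{F(u)\}\Big\{\frac{s(u)}{p_1}-1\Big\}du .
$$
The integral is the covariance of two strictly decreasing functions of $V$, so it is positive. The permutation variance is at most $n_1\sup\widehat r^{\,2}=O_p(n)$. By Chebyshev's inequality, the $p$-value tends to zero.

*Part (c).* Put $\epsilon=hn^{-1/2}$ and $\bar r=r-\int r$. We compare three distributions, all having the count distribution of the alternative:

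- $P_n$ is the alternative itself, under which $s=q_1+\epsilon r$.
- Under $O_n$, all times are independent and uniform.
- Under $Q_n$, all times are independent with density $1+\epsilon\bar r/(q_1+\mu)$.

Define
$$
S_1=\frac{\sum_i\bar r(T_i)}{n^{1/2}q_1},\qquad S_2=\frac{\sum_i\bar r(T_i)+\sum_j\bar r(T'_j)}{n^{1/2}(q_1+\mu)},\qquad S=S_1-S_2 .
$$
Let $I_1=\int\bar r^2/q_1$ and $I_2=\int\bar r^2/(q_1+\mu)$, so that $I=I_1-I_2$. Under $O_n$, the pair $(S_1,S_2)$ is asymptotically centred normal, with variances $I_1$ and $I_2$ and covariance $I_2$. Lemma 2 gives
$$
\log\frac{dP_n}{dO_n}=hS_1-\frac{h^2I_1}2+o_p(1),\qquad \log\frac{dQ_n}{dO_n}=hS_2-\frac{h^2I_2}2+o_p(1).
$$
The three sequences are thus mutually contiguous. By Le Cam's third lemma, $S\to N(0,I)$ under $Q_n$ and $S\to N(hI,I)$ under $P_n$. Also, $\log(dP_n/dQ_n)=hS-h^2I/2+o_p(1)$.

By (F), every level-$a$ test rejects with probability at most $a$ under $Q_n$. The Neyman–Pearson lemma now bounds the upper limit of its power by $\Phi(hI^{1/2}-z_{1-a})$.

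It remains to show that the rank test attains this bound. Under $O_n$, replacing $\widehat r$ by $r$ changes $W-E^*W$ by a centred variable with conditional variance at most $n_1\sup|\widehat r-r|^2=o_p(n)$.

Hájek's projection theorem [16, Theorem 13.5] applies to a continuous nonconstant score function $r$ and independent uniform observations $X_l$. It states that the centred rank statistic with coefficients $b_l$ differs from $\sum_l(b_l-\bar b)r(X_l)$ by a term of relatively negligible variance. Taking the $b_l$ to be the singleton indicators gives
$$
n^{-1/2}(W-E^*W)=q_1S+o_p(1).
$$
The conditional distribution of $W$ under $O_n$ is its permutation distribution. The critical value on this scale therefore tends to $q_1I^{1/2}z_{1-a}$. Contiguity and the limit of $S$ under $P_n$ complete the proof. ∎

### S4 Proof of Theorem 3

Apply Lemma 3 with $w(u)=1/2-u$. Up to $O_p(1)$, the quantity $(\widetilde\theta-\theta)\sum c_kn_k$ equals
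$$
\Big\{\sum_i(1/2-U_i)-\theta\sum_kc_kn_k\Big\}+\frac{n_1}{p_1M}\sum_j\{\psi(V_j)-E\psi(V)\},\qquad \psi(v)=-\int_v^1s .
$$
The first term is a sum of $n$ independent bounded individual contributions. They have mean zero by (2), and variance $\int(1/2-u)^2s+\theta^2\sum c_k^2p_k$.

Given the counts and the $U_i$, the second term divided by $n^{1/2}$ converges to $N[0,{\rm var}\{\psi(V)\}/\mu]$. The two terms are therefore asymptotically independent. Slutsky's lemma and the delta method give the result. ∎

### S5 Proof of Theorem 4

For $\tau\ge1$, put
$$
\kappa^2=\tau^2/2,\qquad K(\rho)=\int_0^\tau J_0(x\rho)x\,dx=\frac{\tau J_1(\tau\rho)}{\rho}.
$$
With $u={\rm sech}\,\rho$, the weight (3) is $w(u)=u^3K(\rho)\rho\coth\rho$, and $|du|=u\tanh\rho\,d\rho$.

**Step 1: bias.** We show that, uniformly in $G\in\mathcal G$,
$$
\Big|\int ws-q_1\Big|\le C\tau^6e^{-\pi\tau/2}. \tag{6}
$$
Since $\lambda/(1-e^{-\lambda})\le1+\lambda$, formula (1) extends $s$ to the right half-plane with $|s(z)|\le1+1/{\rm Re}\,z$. The function $\Psi(\rho)={\rm sech}^4\rho\ s({\rm sech}\,\rho)$ is even and analytic on the strip. By (5),
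$$
|\Psi(x+ib)|\le2\cosh^{-3}x\,\cos^{-5}b .
$$

Define $F(y)=\Psi(|y|)$ for $y\in\mathbb R^2$, and let $F^\wedge(\xi)=\int F(y)e^{-i\xi\cdot y}dy$. Then $F(0)=q_1$. Since $\int_{|\xi|\le\tau}e^{-i\xi\cdot y}d\xi=2\pi K(|y|)$,
$$
\int ws=\int_0^\infty\Psi(\rho)K(\rho)\rho\,d\rho=(2\pi)^{-2}\int_{|\xi|\le\tau}F^\wedge(\xi)\,d\xi . \tag{7}
$$

By rotation invariance, take $\xi=(|\xi|,0)$. Let $0<b<\pi/2$, and write $(x+ib')^2=(y_1-ib)^2+y_2^2$. Then $x^2-b'^2=|y|^2-b^2$ and $|xb'|=b|y_1|$. If $|b'|>b$, the first identity gives $|x|>|y|$, which contradicts the second. Hence $|b'|\le b$ and $|x|\ge|y|-b$.

We may therefore shift the $y_1$ contour by $-ib$, obtaining $|F^\wedge(\xi)|\le Ce^{-b|\xi|}\cos^{-5}b$. For $|\xi|\ge1$, the choice $b=\pi/2-1/|\xi|$ gives $|F^\wedge(\xi)|\le C|\xi|^5e^{-\pi|\xi|/2}$. Fourier inversion and (7) prove (6). For the $\tau$ in (3), the bound is $o(n^{-1/2})$.

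**Step 2: size of the weight.** The functions $\rho^2$ and $\rho\coth\rho$ are smooth in $u\in(0,1]$. Their derivatives of order $j\le2$ are $O\{u^{-j}\log^2(e/u)\}$. Also, $|\partial_z^jJ_0(xz^{1/2})|\le x^{2j}$ for $z\ge0$. Hence $w\in C^2[0,1]$, and $w$, $w'$ and $w''$ are bounded by $C\tau^6$.

Since $\int_0^\infty J_1(x)^2x^{-1}dx=1/2$, the measure
$$
\kappa^{-2}K(\rho)^2\rho\,d\rho=2J_1(\tau\rho)^2\rho^{-1}d\rho \tag{8}
$$
is a probability measure that concentrates at zero as $\tau\to\infty$. The measure $\kappa^{-2}w^2u^{-2}du$ equals (8) multiplied by $u^5\rho\coth\rho$, which is bounded and tends to one as $\rho\to0$. Therefore
$$
\kappa^{-2}\int w^2u^{-2}\phi\to\phi(1) \tag{9}
$$
for every bounded $\phi$ that is continuous at $1$. Splitting the integral near $1$ and using the Cauchy–Schwarz inequality also gives $\int|w|/u=o(\kappa)$.

**Step 3: proof of (a).** Let $s_n$ correspond to $G^n$. Then $s_n\to s$ uniformly, and
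$$
|s_n'(u)|\le C/u,\qquad |s_n''(u)|\le C/u^2. \tag{10}
$$
In Lemma 3, integration by parts gives
$$
\psi(v)=w(1)s_n(1)-w(v)s_n(v)-\int_v^1ws_n' .
$$
The last term is $o(\kappa)$ uniformly in $v$. By (9),
$$
{\rm var}\{w(U_i)\}\sim\kappa^2q_1/p_1,\qquad {\rm var}\{\psi(V)\}\sim\kappa^2q_1^2 .
$$

By (6), the conditional mean of $\sum_iw(U_i)$ is $nq_1(G^n)+O_p(n^{1/2})$. The two sums in Lemma 3 are conditionally independent, and their summands are $O(\tau^6)$. Lindeberg's theorem yields
$$
\kappa^{-1}n^{1/2}\{\widehat q_1-q_1(G^n)\}\to N(0,\ q_1+q_1^2/\mu).
$$
Finally, $\kappa^2\sim(\log n)^2/(2\pi^2)$ and $n_1/n-p_1(G^n)=O_p(n^{-1/2})$. The delta method proves (a).

**Step 4: a submodel for (b).** Fix $\eta\in(0,1)$, and now take $\tau=(1-\eta)\pi^{-1}\log n$. Put
$$
v=v(z)=\frac{z+\eta}{1+\eta},\qquad \delta_0(z)=\kappa^{-1}K({\rm arcsech}\,v)\Big(\frac2{1+v}\Big)^3 . \tag{11}
$$
The function $K$ is even and entire, and $|J_0(z)|\le e^{|{\rm Im}\,z|}$. Hence Lemma 4 applies to $\delta_0$ with $\lambda_0=0$ and $L=C\tau n^{(1-\eta)/2}$.

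On $[0,1]$, we have $|\delta_0|\le C\tau$, $|\delta_0'|\le C\tau^3$ and $\delta_0(1)=\kappa$. Changing variables and using (8) gives
$$
\int\delta_0^2\phi\to(1+\eta)\phi(1) \tag{12}
$$
for bounded $\phi$ continuous at $1$. In particular, $\int|\delta_0|\to0$.

Subtract from $\delta_0$ the multiple of $e^{-u}$ that makes its integral over $[0,1]$ zero, and call the result $\delta$. The multiple is $o(1)$. Thus $\delta$ satisfies (12) and the same bounds on $[0,1]$, and $\delta(1)\sim\kappa$. Moreover, $\delta(u)=\int\lambda e^{-\lambda u}d\Delta$ for a signed measure with
$$
\|\Delta\|\le C\tau n^{(1-\eta)/2},\qquad \int(1-e^{-\lambda})\,d\Delta=\int\delta=0 .
$$

For fixed $h$ and large $n$, let $\epsilon=hn^{-1/2}$ and $m_n=n^{-1/2}\log n\int(1-e^{-\lambda})\,d|\Delta|$. Define
$$
G_1^{n,h}=(1-m_n)G_1,\qquad G_0^{n,h}=(1-m_n)G_0+n^{-1/2}(\log n)|\Delta|+\epsilon\Delta .
$$
These pairs belong to $\mathcal G$ and converge to $G$ in norm. Their count distribution does not depend on $h$. Take the baseline
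$$
A_h(t)=t+\epsilon\Gamma(t),\qquad \Gamma(t)=\int_0^tb,\qquad b=-\frac{\delta}{q_1+\mu}.
$$

**Step 5: proof of (b).** Let $s_n$ correspond to $G^{n,0}$. It is bounded away from zero and converges uniformly to $s$. Relative to $h=0$, a time of a recaptured individual has density ratio $1+\epsilon b$. By (10) and $|\Gamma(t)|\le C\tau t$, a singleton time has density ratio
$$
\frac{(s_n+\epsilon\delta)\{A_h(t)\}\,\{1+\epsilon b(t)\}}{s_n(t)}=1+\epsilon g_n(t)+O(n^{-1}\log^Cn),
$$
where
$$
g_n=\frac{\delta}{s_n}+b+\frac{s_n'\Gamma}{s_n}.
$$

The last term of $g_n$ is bounded by $C|\Gamma(t)|/t$, which tends to zero in $L^2$. On $[0,1/2]$ this follows from Hardy's inequality and (12), and on $[1/2,1]$ it follows from $\int|b|\to0$. Applying Lemma 2 to the two samples shows that the submodel is locally asymptotically normal, with information
$$
J=\lim\Big(\int g_n^2s_n+\mu\int b^2\Big)
=(1+\eta)\Big\{q_1\Big(\frac1{q_1}-\frac1{q_1+\mu}\Big)^2+\frac{\mu}{(q_1+\mu)^2}\Big\}
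=\frac{1+\eta}{q_1(1+q_1/\mu)} .
$$

Since $q_1(G^{n,h})-q_1(G^{n,0})=\epsilon\delta(1)$,
$$
\frac{n^{1/2}}{\log n}\{\omega(G^{n,h})-\omega(G^{n,0})\}\to h\dot\omega,\qquad \dot\omega=\frac{(1-\eta)\omega}{\sqrt2\,\pi(1-q_1)} .
$$
For a locally asymptotically normal sequence with information $J$ and parameter derivative $\dot\omega$, the local asymptotic minimax theorem [17, Theorem 3.11.5] bounds the risk below by the expected loss of $N(0,\dot\omega^2/J)$. Here $\dot\omega^2/J=(1-\eta)^2\sigma^2/(1+\eta)$. Letting $\eta\downarrow0$ proves (b). ∎

### S6 Proof of Theorem 5

Define $H_G(z)=\int(1-e^{-\lambda z})\,dG_+$. On $[0,1]$, this is the distribution function of the transformed first capture time. We have $H_G(1)=1$, $H_G(\infty)=1+q_0$, and
$$
H_G(z)=1-\sum_{k\ge1}q_k(1-z)^k,\qquad |1-z|\le1. \tag{13}
$$
Over $\mathcal C$, the total mass $1+q_0$ is at most $1/(1-e^{-\lambda_0})$.

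Let $E_1=(0,1]$ and $E_2=\{z\ne0:{\rm Re}(1/z)\ge1/2\}$. The set $E_2$ is the disc in (13) without the origin. Put $\chi_1=2/\pi$ and $\chi_2=2$.

**Lemma 5.** *Fix $\gamma\in(0,1)$ and $j\in\{1,2\}$. Let $G,G'\in\mathcal C$ and $f=H_G-H_{G'}$. If $|zf(z)|\le\varepsilon<1$ on $\gamma E_j$, then*
$$
|q_0(G)-q_0(G')|\le C\exp\big[-2\{\gamma^3\chi_j\lambda_0\log(1/\varepsilon)\}^{1/2}\big],
$$
*where $C$ depends only on $\gamma$ and $\lambda_0$.*

*Proof.* Put $\phi(z)=f(z/\gamma)-f(z)$, so that $|\phi(z)|\le Ce^{-\lambda_0{\rm Re}\,z}$. The function $\Omega(z)=ze^{\lambda_0z}\phi(z)/(1+z)$ is bounded by $C$ on the right half-plane, and by $C\varepsilon$ on $\gamma^2E_j$.

We apply Hadamard's three-lines theorem. For $j=1$, apply it to $\Omega(\gamma^2{\rm sech}\,\rho)$ on $0\le{\rm Im}\,\rho<\pi/2$. At a real point $x\ge\gamma^2$, the resulting exponent of $\varepsilon$ is $(2/\pi)\arcsin(\gamma^2/x)\ge\chi_1\gamma^2/x$. For $j=2$, apply it to $\Omega(\gamma^2/\zeta)$ on $0<{\rm Re}\,\zeta\le1/2$. At $x\ge2\gamma^2$, the exponent is $2\gamma^2/x$. In both cases,
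$$
|\phi(x)|\le Ce^{-\lambda_0x}\varepsilon^{\min(1,\ \chi_j\gamma^2/x)},\qquad x\ge1 .
$$

Write $L=\log(1/\varepsilon)$ and $L_*=2(\gamma^3\chi_j\lambda_0L)^{1/2}$. Then $\gamma\lambda_0x+\chi_j\gamma^2L/x\ge L_*$ and $L\ge L_*-C$. Hence $|\phi(x)|\le Ce^{-(1-\gamma)\lambda_0x}e^{-L_*}$. Since $f(1)=0$, we have $f(\infty)=\sum_{l\ge0}\phi(\gamma^{-l})$, and summation proves the lemma. ∎

**Upper bound in (b).** Let $\widehat H$ be the empirical distribution function of the values of $\widehat A$ at the $n$ first capture times. Let $H_n$ be its counterpart with $A$ in place of $\widehat A$, and put
$$
\varepsilon_n=\sup|\widehat A-A|+\sup_{[0,1]}|H_n-H_G| .
$$
Since $M\ge n-n_1$ and $1-p_1\ge\nu_0$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $E\varepsilon_n\le Cn^{-1/2}$, uniformly over $\mathcal C$ and $A$.

We have $H_n(u-\varepsilon_n)\le\widehat H(u)\le H_n(u+\varepsilon_n)$ and $H_G'(u)\le1+1/u$. Treating $u\le2\varepsilon_n$ and $u>2\varepsilon_n$ separately gives
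$$
\sup_{0\le u\le1}u|\widehat H(u)-H_G(u)|\le C\varepsilon_n .
$$
Choose $\widehat G\in\mathcal C$ to minimize this distance from $\widehat H$ to within $1/n$. Selecting from a countable dense subset makes the choice measurable. Then $f=H_{\widehat G}-H_G$ satisfies
$$
E\sup_{z\in\gamma E_j}|zf(z)|\le Cn^{-1/2} \tag{14}
$$
with $j=1$.

By Markov's inequality, Lemma 5 applies with $\varepsilon=n^{-\gamma/2}$ outside an event of probability $O(n^{-(1-\gamma)/2})$. On that event the error is bounded. Consequently,
$$
E|q_0(\widehat G)-q_0(G)|\le C\exp\big[-2\gamma^2(\chi_j\lambda_0\log n/2)^{1/2}\big]+Cn^{-(1-\gamma)/2}. \tag{15}
$$
Since $\gamma<1$ is arbitrary, this is the required upper bound.

**Upper bound in (a).** On $\mathcal C_{\rm const}$, we have $0\le\theta\le1/\nu_0$ and $\sum c_kp_k\ge\nu_0/6$. Truncate $\widetilde\theta$ to $[0,1/\nu_0]$. Its numerator and denominator, each divided by $n$, have mean absolute errors $O(n^{-1/2})$ uniformly. By (2), $E|\widetilde\theta-\theta|\le Cn^{-1/2}$.

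Put $\widetilde q_k=(1+\widetilde\theta)n_k/n$ for $k\ge2$, and $\widetilde q_1=1-\sum_{k\ge2}\widetilde q_k$. The expected $\ell^2$ distance from $(\widetilde q_k)_{k\ge1}$ to $(q_k)_{k\ge1}$ is $O(n^{-1/2})$. Choose $\widehat G\in\mathcal C_{\rm const}$ to minimize this distance to within $1/n$.

On $\gamma E_2$,
$$
1-|1-z|^2=|z|^2\{2{\rm Re}(1/z)-1\}\ge|z|^2(1/\gamma-1).
$$
By (13) and the Cauchy–Schwarz inequality, (14) holds with $j=2$, and so does (15). This also covers $\mathcal C_{\rm none}\subset\mathcal C_{\rm const}$.

**A construction for both lower bounds.** Take $A(t)=t$, fix $\eta\in(0,1)$, and let $v=v(z)$ be as in (11). Choose $G^\circ\in\mathcal C_{\rm none}$ with
$$
1-p_1^\circ>\nu_0,\qquad q_k^\circ\ge c(1+\eta)^{-k}\quad(k\ge1)
$$
for some $c>0$. To obtain it, combine a point mass at a large rate with a small multiple of the density $e^{-\eta\lambda}$ on $[\lambda_0,\infty)$, and normalize.

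In each case below, Lemma 4 gives $\delta(z)=\int\lambda e^{-\lambda z}d\Delta$ with $\Delta$ supported on $[\lambda_0,\infty)$ and $\|\Delta\|\le C$. We will also have $\sup_{[0,1]}|\delta|\le C\varepsilon_n$, where now $\varepsilon_n=n^{-(1+\eta)/2}$.

Form $G^\pm$ by adding $t_0(|\Delta|\pm\Delta)$ to one component of $G^\circ$ and dividing both components by
$$
\Theta\pm t_0\int\delta,\qquad \Theta=1+t_0\int(1-e^{-\lambda})\,d|\Delta| .
$$
For a sufficiently small fixed $t_0>0$, both pairs belong to $\mathcal C$. The total mass of $\Delta$ is $\int_0^\infty\delta(x)\,dx$, so
$$
q_0(G^+)-q_0(G^-)=\frac{2t_0}{\Theta}\int_1^\infty\delta(x)\,dx+O(\varepsilon_n). \tag{16}
$$

Suppose that the density ratio of one history under $G^+$ and $G^-$ is $1+O(\varepsilon_n)$ uniformly. Since $n\varepsilon_n^2\to0$, the total variation distance between the two samples then tends to zero. The two-point bound shows that the minimax risk is at least $1/2-o(1)$ times the absolute value of (16).

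**Lower bound in (b).** Perturb the avoider component, with $\tau=(1+\eta)\pi^{-1}\log n$ and
$$
\delta(z)=e^{-\lambda_0z-\pi\tau/2}\cos(\tau\,{\rm arcsech}\,v)\,(1+v)^{-3}.
$$
Because $|\cos(\tau\rho)|\le e^{\pi\tau/2}$ on the strip, Lemma 4 applies with $L=C$. On $[0,1]$, ${\rm arcsech}\,v$ is real, so $|\delta|\le\varepsilon_n$.

Before normalization, the two singleton sub-densities are at least $q_1^\circ$ and differ by $2t_0\delta$. The other histories have equal sub-densities. The condition on the density ratio therefore holds.

For real $x\ge1$, we have ${\rm arcsech}\,v=i\arccos(1/v)$, and hence
$$
\delta(x)\ge\tfrac12\exp\{-\lambda_0x-\tau\arcsin(1/v)\}(1+v)^{-3}>0 .
$$
Integrating over $[x_0,x_0+1]$, where $x_0=\{(1+\eta)\tau/\lambda_0\}^{1/2}$, gives
$$
\int_1^\infty\delta(x)\,dx\ge\exp\big[-\{2+o(1)\}\{(1+\eta)\lambda_0\tau\}^{1/2}\big]. \tag{17}
$$
This dominates the remainder in (16). Letting $\eta\downarrow0$ proves the lower bound.

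**Lower bound in (a).** Perturb the non-avoider component, so that $G^\pm\in\mathcal C_{\rm none}$. Take $\tau=(1+\eta)\log n$ and
$$
\delta(z)=e^{-\lambda_0z-\tau/v}(1+v)^{-3}.
$$
Lemma 4 again applies with $L=C$. On the disc $|z-1|<1+\eta$, we have ${\rm Re}(1/v)>1/2$, and so $|\delta|\le C\varepsilon_n$.

Write $\Delta_k=\int e^{-\lambda}\lambda^k/k!\,d\Delta$. The Taylor series of $\delta$ at $1$ is $\sum_{k\ge1}k\Delta_k(1-z)^{k-1}$. Cauchy's inequalities give
$$
|\Delta_k|\le C\varepsilon_n(1+\eta)^{-k}\le C\varepsilon_nq_k^\circ .
$$
Given the count, the times are uniform under both $G^+$ and $G^-$. The condition on the density ratio therefore holds.

Finally, $\delta$ is positive on $[1,\infty)$, and integration over $[x_0,x_0+1]$ gives (17) with the present value of $\tau$. Letting $\eta\downarrow0$ completes the proof. Both lower bounds used the fixed baseline $A(t)=t$, which proves the last assertion of the theorem. ∎
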